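# Recovering Halfspaces from Chow Parameters with Optimal Precision and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A halfspace on $\{-1,1\}^n$ is determined by $n+1$ expectations, known as its Chow parameters. Learning methods only have estimates of these expectations, so their accuracy depends on how stable this determination is. De, Diakonikolas, Feldman, and Servedio showed that precision $\varepsilon^{O(\log^2(1/\varepsilon))}$ identifies a halfspace up to error $\varepsilon$, and left the optimal bound open. This paper shows that the optimal precision is $\varepsilon^{(1/2+o(1))\log_2\log_2(1/\varepsilon)}$. It also shows that every halfspace is $\varepsilon$-close to one with integer weights at most $\sqrt n\,(1/\varepsilon)^{(1/2+o(1))\log_2\log_2(1/\varepsilon)}$, where the constant $1/2$ is again optimal. As a consequence, halfspaces can be reconstructed from their Chow parameters, and learned under the uniform distribution from one attribute per example, with $n^2(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ operations. The main tool is an inverse Littlewood–Offord theorem that controls both the dimension and the determinant of a lattice lying near the weight vector.

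## 1 Introduction

Many learning methods access their data only through the correlations between the label and the attributes. This is the case, for instance, when the learner may view a single attribute of each example [1, 2]. For uniformly distributed Boolean attributes, these correlations and the mean label are the Chow parameters of the target. Chow [3] proved that no other Boolean function has the same parameters as a given halfspace. Using this fact with finite samples requires a quantitative version that tolerates estimation errors.

Quantitative versions were developed in [4, 5, 6, 7], along with bounds on the integer weights needed to approximate a halfspace [5, 7, 8]. To our knowledge, the strongest results are those of De, Diakonikolas, Feldman, and Servedio [7]. For error $\varepsilon$, their bounds on the inverse precision and on the weights both grow as $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. The known lower bounds, which come from halfspaces that need large weights [9, 10], grow as $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$. Finding the optimal relation between precision and error is posed as an open problem in [7].

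This paper closes both gaps, including the leading constant in the exponent. The contributions are the following.

- A structural result for affine functions that fall in $[-1,1]$ with probability at least $2^{-\ell}$. Their coefficients can be reduced to norm $\ell^{(1/2+o(1))\ell}$ while almost all clipped values stay unchanged (Theorems 1 and 2 in Section 2).
- Matching upper and lower bounds for the precision needed to identify a halfspace, and for the dependence of approximating integer weights on the error (Theorems 3 and 4 in Section 3).
- An improved guarantee for reconstructing halfspaces from Chow parameters and for learning them from one attribute per example (Theorem 5 and Algorithm 1 in Section 4).

Each theorem is followed by a discussion of the closest earlier work. All proofs are in the appendices.

*Notation:* logarithms are in base 2, and all asymptotic constants are absolute, so in particular they do not depend on $n$. The vector $\mathbf x$ is uniform on $\{-1,1\}^n$, and $\Phi(\mathbf x)=(1,\mathbf x)$. For $\boldsymbol\mu\in\mathbb R^{n+1}$ we write $L_{\boldsymbol\mu}(\mathbf x)=\boldsymbol\mu^{\mathrm T}\Phi(\mathbf x)$, so that $\mathbb E L_{\boldsymbol\mu}^2=\|\boldsymbol\mu\|^2$, where $\|\cdot\|$ is the Euclidean norm. For real $z$, $z_+$ is its positive part, $\operatorname{clip}(z)$ is its projection onto $[-1,1]$, and $\langle z\rangle$ is its distance to the nearest integer. We take $\operatorname{sign}(0)=1$. The orthogonal projection onto a subspace $\mathcal F$ is $P_{\mathcal F}$. For sets, $|\cdot|$ denotes cardinality or Lebesgue measure. The determinant of a lattice is its covolume within its span, with $\det\{\mathbf 0\}=1$.

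## 2 Halfspaces with small coefficients

This section reduces the identification problem to finding affine functions with small coefficients, and then shows that such functions exist.

### 2.1 Problem formulation

A halfspace is a function $f=\operatorname{sign}L_{\boldsymbol\mu}$. For $g:\{-1,1\}^n\to[-1,1]$, define
$$\boldsymbol\chi(g)=\mathbb E\{g(\mathbf x)\Phi(\mathbf x)\},\qquad \operatorname{dist}(f,g)=\tfrac12\mathbb E|f-g|.$$
The components of $\boldsymbol\chi(g)$ are the Chow parameters of $g$. If $g$ is the conditional mean of a label $y\in\{-1,1\}$, then $\operatorname{dist}(f,g)=\mathbb P\{f(\mathbf x)\ne y\}$.

The problem is to determine
$$\omega(\delta)=\sup\big\{\operatorname{dist}(f,g):\ \|\boldsymbol\chi(f)-\boldsymbol\chi(g)\|\le\delta\big\},\tag{1}$$
where the supremum is over all $n$, all halfspaces $f$, and all $g$ with values in $[-1,1]$. Thus $\omega(\delta)$ is the largest 0-1 risk of a halfspace over the label distributions that match its Chow parameters to precision $\delta$.

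Any vector of multipliers $\boldsymbol\mu$ for the expectation constraints gives a bound on this risk. Since $|f-g|f=f-g$ and $|f-g|\le2$, we have $|f-g|\le(f-g)L_{\boldsymbol\mu}+2(1-fL_{\boldsymbol\mu})_+$. Taking expectations,
$$\operatorname{dist}(f,g)\le\tfrac12\|\boldsymbol\mu\|\,\|\boldsymbol\chi(f)-\boldsymbol\chi(g)\|+\mathbb E(1-fL_{\boldsymbol\mu})_+ .\tag{2}$$
Bounds of this type, in which the estimation error is multiplied by the norm of the multipliers, are used for minimax classifiers in [11, Theorem 3]. The task here is to bound that norm independently of $n$ and $f$ while keeping the last term of (2) small.

### 2.2 Reducing the coefficients

A subspace $\mathcal F\subseteq\mathbb R^n$ is *rational* if it is spanned by integer vectors. We define its *height relative to* $\mathbf w\in\mathbb R^n$ as
$$H_{\mathbf w}(\mathcal F)=\det(\mathcal F\cap\mathbb Z^n)\,\sqrt{1+\|\mathbf w-P_{\mathcal F}\mathbf w\|^2}.$$
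Both factors are at least 1. A small height means that $\mathcal F$ contains a dense lattice of integer points and passes near $\mathbf w$.

**Theorem 1.** There are constants $C_0,\ell_0$ such that the following holds for all integers $\ell\ge\ell_0$. If $\mathbf w\in\mathbb R^n$ and $\theta\in\mathbb R$ satisfy
$$\mathbb P\{|\mathbf w^{\mathrm T}\mathbf x+\theta|\le1\}\ge2^{-\ell},\tag{3}$$
then there is a rational subspace $\mathcal F$ with
$$\dim\mathcal F\le\ell+\frac{C_0\ell}{\log\ell},\qquad H_{\mathbf w}(\mathcal F)\le\ell^{\,C_0\ell/\log\log\ell}.$$

*Proof.* See Appendix B.

Theorem 1 is an inverse Littlewood–Offord theorem. Results of Tao and Vu [12] and Nguyen and Vu [13] place most weights in or near a generalized arithmetic progression when the probability in (3) is at least an inverse polynomial in $n$. Related statements follow from Arak's inequalities [14], and Rudelson and Vershynin [15] relate concentration to integer points near the line $\mathbb R\mathbf w$. Our application needs a bound that is free of $n$, covers all coordinates, and has dimension $(1+o(1))\ell$ with height $\ell^{o(\ell)}$.

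The proof uses Halász's level sets [16], the removal of exceptional coordinates as in [13], and a Riesz-product form of Chang's argument [17]. The sharp dimension is then obtained from the reverse Minkowski theorem of Regev and Stephens-Davidowitz [18].

**Theorem 2.** There are constants $C_1,\ell_1$ such that the following holds for all integers $\ell\ge\ell_1$, with
$$W(\ell)=\ell^{\,\ell/2+C_1\ell/\log\log\ell}.$$

(a) If $S(\mathbf x)=\mathbf w^{\mathrm T}\mathbf x+\theta$ satisfies (3), there is $\boldsymbol\mu$ with $\|\boldsymbol\mu\|\le W(\ell)$ and
$$\mathbb P\{\operatorname{clip}(L_{\boldsymbol\mu})\ne\operatorname{clip}(S)\}\le\ell^{-2\ell}.$$

(b) For every halfspace $f$, there is $\boldsymbol\mu$ with $\|\boldsymbol\mu\|\le W(\ell)$ and $\mathbb E(1-fL_{\boldsymbol\mu})_+\le2^{1-\ell}$.

*Proof.* See Appendix C.

Muroga, Toda, and Takasu [19] applied Cramer's rule at a vertex of a polyhedron to show that weights $n^{n/2}2^{O(n)}$ represent any halfspace exactly. Theorem 2 applies their argument inside the subspace given by Theorem 1, and leaves the orthogonal component of $\mathbf w$ unchanged. In this way, an arbitrary halfspace at accuracy $2^{-\ell}$ costs essentially as much as an exact halfspace on $\ell$ variables.

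## 3 Approximation guarantees

This section gives tight bounds first for the precision of the Chow parameters and then for integer weights.

### 3.1 Tight precision bounds

**Theorem 3.** For every halfspace $f$, every $g:\{-1,1\}^n\to[-1,1]$, and every integer $\ell\ge\ell_1$,
$$\operatorname{dist}(f,g)\le2^{1-\ell}+\tfrac12W(\ell)\,\|\boldsymbol\chi(f)-\boldsymbol\chi(g)\|.\tag{4}$$
Moreover, as $\delta\to0$,
$$\omega(\delta)=\delta^{\,(2+o(1))/\log\log(1/\delta)},\tag{5}$$
and (5) also holds if $g$ is restricted to be Boolean in (1). Equivalently, the precision that is necessary and sufficient to guarantee distance at most $\varepsilon$ is $\varepsilon^{(1/2+o(1))\log\log(1/\varepsilon)}$.

*Proof.* See Appendix D.

Goldberg [4] proved that a precision inverse quasi-polynomial in $n/\varepsilon$ suffices. O'Donnell and Servedio [6] removed the dependence on $n$, obtaining $\omega(\delta)=\widetilde O(1/\sqrt{\log(1/\delta)})$. The bound in [7] is $\omega(\delta)\le2^{-\Omega(\log^{1/3}(1/\delta))}$. That paper also observes that large-weight halfspaces rule out any exponent of larger order than $\log(1/\delta)/\log\log(1/\delta)$.

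The new part of Theorem 3 is the upper bound, which reaches this limit. The lower bound follows the same observation and keeps track of the constant.

### 3.2 Tight weight bounds

**Theorem 4.** For every halfspace $f$ on $n$ variables and every sufficiently small $\varepsilon>0$, there is $\boldsymbol\nu\in\mathbb Z^{n+1}$ such that
$$\operatorname{dist}(f,\operatorname{sign}L_{\boldsymbol\nu})\le\varepsilon,\qquad\|\boldsymbol\nu\|\le\sqrt n\,(1/\varepsilon)^{(1/2+o(1))\log\log(1/\varepsilon)},$$
where $o(1)$ depends only on $\varepsilon$. The statement is false with any constant smaller than $1/2$, even if $\sqrt n$ is replaced by an arbitrary polynomial in $n$.

*Proof.* See Appendix E.

The earlier dependences on $\varepsilon$ were $2^{\widetilde O(1/\varepsilon^2)}$ in [5], $2^{\widetilde O(1/\varepsilon^{2/3})}$ in [8], and $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ in [7]. As in [5, 8], the integer weights are obtained by rounding a representation that is rarely close to zero. Those works use forward anti-concentration inequalities to find such a representation, while Theorem 2 uses the arithmetic structure that appears when anti-concentration fails. The factor $\sqrt n$ is already needed at constant error [5].

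## 4 Implementation of the reconstruction

Given an estimate $\widehat{\boldsymbol\chi}$ of the Chow parameters, Algorithm 1 minimizes the convex function
$$\Psi(\boldsymbol\mu)=\mathbb E\max\{1,|L_{\boldsymbol\mu}(\mathbf x)|\}-\widehat{\boldsymbol\chi}^{\mathrm T}\boldsymbol\mu\tag{6}$$
over a Euclidean ball. This is the dual objective of minimax 0-1 classification with a known marginal [20, 21]. Theorem 2 supplies the radius of the ball. The expectation in (6) involves no labels, so the algorithm generates the instances itself.

**Algorithm 1: Reconstruction from approximate Chow parameters**

**Input:** an estimate $\widehat{\boldsymbol\chi}\in\mathbb R^{n+1}$ and an accuracy $\varepsilon$.
**Output:** a halfspace $h$.

1. Set $\ell=\max\{\ell_1,\lceil\log(1/\varepsilon)\rceil+4\}$, $B=W(\ell)$, $\Gamma=1+\sqrt{n+1}$, and $N=\lceil(4B\Gamma/\varepsilon)^2\rceil$.
2. Replace $\widehat{\boldsymbol\chi}$ by its projection onto the unit ball, and set $\boldsymbol\mu_1=\mathbf 0$.
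3. For $j=1,\dots,N$, draw a uniform $\mathbf x_j$ and compute
$$\mathbf g_j=\mathbb I\{|L_{\boldsymbol\mu_j}(\mathbf x_j)|>1\}\operatorname{sign}(L_{\boldsymbol\mu_j}(\mathbf x_j))\,\Phi(\mathbf x_j)-\widehat{\boldsymbol\chi}.$$
Let $\boldsymbol\mu_{j+1}$ be the projection of $\boldsymbol\mu_j-\frac{B}{\Gamma\sqrt N}\mathbf g_j$ onto the ball of radius $B$.
4. Return $h=\operatorname{sign}L_{\bar{\boldsymbol\mu}}$, where $\bar{\boldsymbol\mu}=\frac1N\sum_{j=1}^N\boldsymbol\mu_j$.

**Theorem 5.** Let $f$ be a halfspace, and let $\widehat{\boldsymbol\chi}$ be a possibly random estimate with $\mathbb E\|\widehat{\boldsymbol\chi}-\boldsymbol\chi(f)\|\le\varepsilon/(4B)$. Then Algorithm 1 returns a halfspace $h$ with $\mathbb E\operatorname{dist}(f,h)\le\varepsilon$, using at most
$$n^2\,(1/\varepsilon)^{(1+o(1))\log\log(1/\varepsilon)}\tag{7}$$
real arithmetic operations. A suitable estimate can be computed from a number of uniform examples bounded by (7), observing only the label and one attribute of each.

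*Proof.* See Appendix F.

For both tasks, the corresponding bound in [7] is $\widetilde O(n^2)(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. The improvement comes from Theorem 2, and the optimization method is standard.

Theorem 5 is only an upper bound. The function $g$ in the lower bound of Theorem 3 need not be a halfspace, so we do not claim that (7) is optimal for either task.

## 5 Conclusion

The paper determines how precisely Chow parameters must be known to identify a halfspace, and how the integer weights of an approximating halfspace must grow as the error decreases. At error $\varepsilon$, both the inverse precision and the weights grow as $(1/\varepsilon)^{(1/2+o(1))\log\log(1/\varepsilon)}$. Up to lower-order terms in the exponent, the hardest cases are therefore the large-weight halfspaces on $\log(1/\varepsilon)$ variables. The results are asymptotic: the $o(1)$ term obtained is $O(1/\log\log\log(1/\varepsilon))$, and the constants have not been optimized.

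## Broader Impact

This work is theoretical. It quantifies how much a few aggregate statistics reveal about a linear decision rule, and it uses no data.

## References

[1] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *J. Comput. Syst. Sci.*, 1998.

[2] A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner, and H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*, 1998.

[3] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[4] P. W. Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM J. Discrete Math.*, 2006.

[5] R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 2007.

[6] R. O'Donnell and R. A. Servedio. The Chow parameters problem. *SIAM J. Comput.*, 2011.

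[7] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.

[8] I. Diakonikolas and R. A. Servedio. Improved approximation of linear threshold functions. *Computational Complexity*, 2013.

[9] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.

[10] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 1997.

[11] S. Mazuelas, A. Zanoni, and A. Pérez. Minimax classification with 0-1 loss and performance guarantees. *NeurIPS*, 2020.

[12] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 2009.

[13] H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.*, 2011.

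[14] Yu. S. Eliseeva, F. Götze, and A. Yu. Zaitsev. Arak inequalities for concentration functions and the Littlewood–Offord problem. *Theory Probab. Appl.*, 2018.

[15] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

[16] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

[17] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.

[18] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.*, 2024.

[19] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.

[20] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

[21] F. Farnia and D. Tse. A minimax approach to supervised learning. *NeurIPS*, 2016.

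[22] A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A*, 1988.

# Appendices

## A Auxiliary lemmas

Lemmas 1–3 are elementary, and Lemma 1(a) is Odlyzko's observation [22]. Lemmas 4 and 5 are published results that we use without proof.

**Lemma 1.** Let $\mathcal E\subseteq\mathbb R^n$ be a subspace of dimension $m$. Then:

(a) $\mathbb P\{P_{\mathcal E}\mathbf x=\mathbf y\}\le2^{-m}$ for every $\mathbf y$.

(b) $\mathbb P\{\|P_{\mathcal E}\mathbf x\|>r\}\le2^{m/2}e^{-r^2/4}$ for every $r>0$.

*Proof.* The matrix $P_{\mathcal E}$ has $m$ linearly independent columns. Once the other coordinates of $\mathbf x$ are fixed, at most one choice of these $m$ coordinates gives $P_{\mathcal E}\mathbf x=\mathbf y$. This proves (a).

For (b), let $\boldsymbol\gamma$ be a standard Gaussian vector in $\mathcal E$. Since $\cosh z\le e^{z^2/2}$,
$$\mathbb E\,e^{\|P_{\mathcal E}\mathbf x\|^2/4}=\mathbb E\,e^{\boldsymbol\gamma^{\mathrm T}\mathbf x/\sqrt2}\le\mathbb E\,e^{\|\boldsymbol\gamma\|^2/4}=2^{m/2}.$$
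Markov's inequality gives the claim. ∎

For $\mathbf w\in\mathbb R^n$, define a second Euclidean norm by
$$|\mathbf v|_{\mathbf w}^2=\min_{u\in\mathbb R}\big(\|\mathbf v-u\mathbf w\|^2+u^2\big)=\|\mathbf v\|^2-\frac{(\mathbf v^{\mathrm T}\mathbf w)^2}{1+\|\mathbf w\|^2}.\tag{8}$$
We write $\det_{\mathbf w}$ for lattice determinants computed in this norm.

**Lemma 2.** Every rational subspace $\mathcal F$ satisfies
$$\det\nolimits_{\mathbf w}(\mathcal F\cap\mathbb Z^n)=\frac{H_{\mathbf w}(\mathcal F)}{\sqrt{1+\|\mathbf w\|^2}}.$$

*Proof.* Fix a basis of $\mathcal F$ that is orthonormal for $\|\cdot\|$, and let $\mathbf p$ be the coordinate vector of $P_{\mathcal F}\mathbf w$. In this basis the form (8) has matrix $\mathbf I-\mathbf p\mathbf p^{\mathrm T}/(1+\|\mathbf w\|^2)$. Its determinant is
$$1-\frac{\|\mathbf p\|^2}{1+\|\mathbf w\|^2}=\frac{1+\|\mathbf w-P_{\mathcal F}\mathbf w\|^2}{1+\|\mathbf w\|^2}.$$
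Volumes in $\mathcal F$ are multiplied by the square root of this number. ∎

**Lemma 3.** Let $\Lambda$ be a lattice of rank $k$ in a Euclidean space. Suppose that $N$ distinct points of $\Lambda$ have norm at most $R$ and span the same subspace as $\Lambda$. Then $N\det\Lambda\le((k+2)R)^k$.

*Proof.* The case $k=0$ is immediate. Otherwise, choose $k$ linearly independent points among the $N$. Rounding coefficients in this basis shows that every point of the span is within $kR/2$ of $\Lambda$. Hence the Voronoi cells of the $N$ points lie in the ball of radius $R+kR/2$, and so in a cube of side $(k+2)R$. These cells have disjoint interiors, and each has volume $\det\Lambda$. ∎

**Lemma 4** (reverse Minkowski theorem [18]). Let $\Lambda$ be a lattice of rank $m\ge1$ all of whose sublattices have determinant at least 1. For $t\ge10(\log m+2)$,
$$\sum_{\mathbf y\in\Lambda}e^{-\pi t^2\|\mathbf y\|^2}\le\frac32.$$

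Rescaling gives the form that we need. If, for every $j$, all sublattices of rank $j$ have determinant at least $K^j$, then
$$|\{\mathbf y\in\Lambda:\|\mathbf y\|\le R\}|\le\tfrac32\exp\!\big(100\pi(\log m+2)^2R^2/K^2\big).\tag{9}$$

**Lemma 5** (Alon and Vu [10], extending Håstad [9]). There is a constant $c$ such that, for every $n$, some halfspace $f_n$ on $n$ variables has the following property. Every $\boldsymbol\nu\in\mathbb Z^{n+1}$ with $f_nL_{\boldsymbol\nu}>0$ on the whole cube satisfies $\|\boldsymbol\nu\|\ge n^{n/2}2^{-cn}$.

## B Proof of Theorem 1

Write $S=\mathbf w^{\mathrm T}\mathbf x+\theta$, and set
$$s=\lfloor(\log\ell)^{1/4}\rfloor,\qquad Q=s!,\qquad K=(\log\ell)^2.$$
Throughout, $\ell$ is larger than a suitable absolute constant. In particular, $s>10$ and $Qs\le\ell$.

The first three steps construct a rational subspace of small height whose dimension is somewhat too large. The fourth step reduces the dimension.

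**Step 1: many multiples of $\mathbf w$ are near integer vectors.** For real $z$,
$$\int_{-1/2}^{1/2}(1-2|t|)e^{\mathrm i\pi tz}\,dt=\frac12\left(\frac{\sin(\pi z/4)}{\pi z/4}\right)^2.$$
The right side is nonnegative, and it is at least $2/5$ for $|z|\le1$. Take $z=S$ and use (3), together with $|\cos\pi u|\le e^{-4\langle u\rangle^2}$. This gives
$$\frac25\,2^{-\ell}\le\int_{-1/2}^{1/2}\prod_i|\cos(\pi tw_i)|\,dt\le\int_{-1/2}^{1/2}e^{-4\sum_i\langle tw_i\rangle^2}dt.$$
Therefore the set
$$\mathcal T=\Big\{t\in[-\tfrac12,\tfrac12]:\ \sum_i\langle tw_i\rangle^2\le\ell\Big\}$$
has measure $|\mathcal T|\ge\frac25 2^{-\ell}-e^{-4\ell}\ge2^{-\ell-2}$.

**Step 2: outside a small set of coordinates, few weights generate all the others.** Let $\tau$ be uniform on $\mathcal T$. Define
$$\mathcal U=\{i:\mathbb E\langle\tau w_i\rangle^2>1/(8s^2)\},\qquad\mathcal I=\{1,\dots,n\}\setminus\mathcal U.$$
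The definition of $\mathcal T$ gives $|\mathcal U|\le8s^2\ell$. By Markov's inequality, each $i\in\mathcal I$ satisfies $\langle\tau w_i\rangle\le1/(2s)$ with probability at least $1/2$.

Call $\mathcal J\subseteq\mathcal I$ *free* if $|\mathbf a^{\mathrm T}\mathbf w|\ge1$ for every nonzero integer vector $\mathbf a$ supported on $\mathcal J$ with $\|\mathbf a\|_\infty<s$. The empty set is free. Fix a maximal free set $\mathcal J$, and let $k=|\mathcal J|$.

To bound $k$, consider the average of the constant 1 and the Fejér kernel,
$$G(u)=\frac12+\frac1{2s}\left(\frac{\sin\pi su}{\sin\pi u}\right)^2.$$
This is a linear combination of the functions $e^{2\pi\mathrm iau}$ with integers $|a|<s$, and its constant term is 1. It is at least $1/2$ everywhere, and at least $2s/\pi^2\ge s/5$ when $\langle u\rangle\le1/(2s)$. Hence
$$\mathbb E\log G(\tau w_i)\ge\tfrac12\log(s/10)\qquad(i\in\mathcal I).$$

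Let $\varphi(t)=(\sin(\pi t)/(\pi t))^2$. Then $\int_{\mathbb R}\varphi(t)e^{2\pi\mathrm itz}dt=(1-|z|)_+$, and $\varphi\ge1/4$ on $[-\frac12,\frac12]$. Since $\mathcal J$ is free, every nonconstant term in the expansion of $\prod_{j\in\mathcal J}G(tw_j)$ integrates to zero against $\varphi$. Jensen's inequality then gives
$$1=\int_{\mathbb R}\varphi(t)\prod_{j\in\mathcal J}G(tw_j)\,dt\ge\frac{|\mathcal T|}4\,\mathbb E\prod_{j\in\mathcal J}G(\tau w_j)\ge2^{-\ell-4}(s/10)^{k/2}.$$
Consequently
$$k\le\frac{2(\ell+4)}{\log(s/10)}=O\!\left(\frac{\ell}{\log\log\ell}\right),\tag{10}$$
and in particular $k+2\le\ell$.

For $i\in\mathcal I\setminus\mathcal J$, maximality provides a nonzero integer vector $\mathbf a$ supported on $\mathcal J\cup\{i\}$ with $\|\mathbf a\|_\infty<s$ and $|\mathbf a^{\mathrm T}\mathbf w|<1$. Since $\mathcal J$ is free, $a_i\ne0$, so $a_i$ divides $Q$. Multiplying by $Q/a_i$, we obtain integers $b_{ij}$ with
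$$\Big|Qw_i-\sum_{j\in\mathcal J}b_{ij}w_j\Big|\le Q\le\ell,\qquad|b_{ij}|\le Qs\le\ell.\tag{11}$$
For $i\in\mathcal J$, (11) holds with $b_{ij}=Q\,\mathbb I\{i=j\}$.

**Step 3: a subspace of small height.** Let $\eta=1/(4\ell^2)$. Partition $[-\frac12,\frac12]\times[0,1)^{\mathcal J}$ into $\eta^{-(k+1)}$ cubes of side $\eta$, and map $t\in\mathcal T$ to $(t,(tw_j\bmod1)_{j\in\mathcal J})$. Take a cube whose preimage has the largest measure, and subtract one fixed point of that preimage from all its points. The resulting set $\mathcal T'$ has measure
$$|\mathcal T'|\ge2^{-\ell-2}\eta^{k+1}.$$
By the triangle inequality, every $t\in\mathcal T'$ satisfies
$$|t|\le\eta,\qquad\langle tw_j\rangle\le\eta\quad(j\in\mathcal J),\qquad\sum_i\langle tw_i\rangle^2\le4\ell.$$

For $t\in\mathcal T'$, let $z_j(t)$ be the integer nearest to $tw_j$. Define $\mathbf v(t)\in\mathbb Z^{\mathcal I}$ by
$$v_i(t)=\sum_{j\in\mathcal J}b_{ij}z_j(t).$$
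These vectors lie in the column space of $(b_{ij})$. They therefore span a rational subspace $\mathcal F'\subseteq\mathbb R^{\mathcal I}$ of dimension at most $k$.

By (11), $|v_i(t)-Qtw_i|\le(k+1)\ell\eta\le1/4$. So $v_i(t)$ is the integer nearest to $Qtw_i$, and
$$|v_i(t)-Qtw_i|=\langle Qtw_i\rangle\le Q\langle tw_i\rangle.$$
Writing $\mathbf w'$ for the restriction of $\mathbf w$ to $\mathcal I$, we get
$$\|\mathbf v(t)-Qt\,\mathbf w'\|\le2Q\sqrt\ell.\tag{12}$$
Taking $u=Qt$ in (8) shows that $|\mathbf v(t)|_{\mathbf w'}\le\sqrt{4Q^2\ell+1}\le\ell^2$.

We next count these vectors. If $\mathbf v(t)=\mathbf v(t')$, then (12) gives $|t-t'|\,\|\mathbf w'\|\le4\sqrt\ell$. Since also $|t-t'|\le1$, we have $|t-t'|\sqrt{1+\|\mathbf w'\|^2}\le5\sqrt\ell$. The number $N$ of distinct vectors $\mathbf v(t)$ thus satisfies
$$N\ge\frac{|\mathcal T'|\sqrt{1+\|\mathbf w'\|^2}}{5\sqrt\ell}.$$

Lemma 3, applied in the norm $|\cdot|_{\mathbf w'}$, gives $N\det_{\mathbf w'}(\mathcal F'\cap\mathbb Z^{\mathcal I})\le\ell^{3k}$. Combining this with Lemma 2 and (10),
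$$H_{\mathbf w'}(\mathcal F')\le\frac{5\sqrt\ell\,\ell^{3k}}{|\mathcal T'|}\le5\sqrt\ell\,\ell^{3k}\,2^{\ell+2}(4\ell^2)^{k+1}=\ell^{O(\ell/\log\log\ell)}.$$

Now let $\mathcal F_1=\mathbb R^{\mathcal U}\oplus\mathcal F'$. Its integer lattice has the same determinant as that of $\mathcal F'$. Its distance from $\mathbf w$ equals the distance of $\mathcal F'$ from $\mathbf w'$. Hence
$$H_{\mathbf w}(\mathcal F_1)\le\ell^{O(\ell/\log\log\ell)},\qquad D:=\dim\mathcal F_1\le8s^2\ell+k\le9\ell\sqrt{\log\ell}.\tag{13}$$

**Step 4: reducing the dimension.** Among the rational subspaces of $\mathcal F_1$, including $\{\mathbf 0\}$, choose $\mathcal F$ to minimize
$$K^{\dim\mathcal F}H_{\mathbf w}(\mathcal F).$$
The minimum exists because only finitely many rational subspaces have lattice determinant below a given bound. Indeed, that determinant is the norm of the integer vector of maximal minors of a lattice basis, and this vector determines the subspace.

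By (13), $\log K^D=O(\ell\sqrt{\log\ell}\,\log\log\ell)$. Therefore
$$H_{\mathbf w}(\mathcal F)\le K^DH_{\mathbf w}(\mathcal F_1)\le\ell^{O(\ell/\log\log\ell)},$$
which is the required height. It remains to bound $m=\dim\mathcal F$, and we may assume $m\ge1$.

Give $\Lambda=\mathcal F\cap\mathbb Z^n$ the norm $|\cdot|_{\mathbf w}$. Let $\Lambda^*$ be its dual lattice, that is, the linear functionals on $\mathcal F$ that are integer on $\Lambda$, with the dual norm. We claim that every sublattice $\mathcal M\subseteq\Lambda^*$ of rank $j$ has determinant at least $K^j$.

It suffices to consider $\mathcal M=\Lambda^*\cap\operatorname{span}\mathcal M$, since enlarging a lattice within its span lowers the determinant. The common kernel $\mathcal F''$ of the functionals in $\mathcal M$ is a rational subspace of $\mathcal F$ of dimension $m-j$. The lattice $\mathcal M$ is the dual of the quotient lattice $\Lambda/(\Lambda\cap\mathcal F'')$. By Lemma 2 and the minimality of $\mathcal F$,
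$$\det\mathcal M=\frac{\det_{\mathbf w}(\mathcal F''\cap\mathbb Z^n)}{\det_{\mathbf w}\Lambda}=\frac{H_{\mathbf w}(\mathcal F'')}{H_{\mathbf w}(\mathcal F)}\ge K^j.$$
This proves the claim, so (9) applies to $\Lambda^*$.

Let $\mathcal F^+=\mathcal F+\mathbb R\mathbf w$. Each $\mathbf z\in\mathbb Z^n$ defines an element $\mathbf v\mapsto\mathbf z^{\mathrm T}\mathbf v$ of $\Lambda^*$. For $\mathbf v\in\mathcal F$, write $\mathbf v=u\mathbf w+\mathbf e$ with $u$ optimal in (8). Then $\mathbf e\in\mathcal F^+$, and the Cauchy–Schwarz inequality gives
$$|\mathbf z^{\mathrm T}\mathbf v|\le\sqrt{(\mathbf z^{\mathrm T}\mathbf w)^2+\|P_{\mathcal F^+}\mathbf z\|^2}\;|\mathbf v|_{\mathbf w}.\tag{14}$$

Consider the set
$$\mathcal B=\{\mathbf x:\ |S(\mathbf x)|\le1,\ \|P_{\mathcal F^+}\mathbf x\|^2\le4(D+\ell+2)\}.$$
By (3) and Lemma 1(b), it has probability at least $2^{-\ell-1}$. Fix $\mathbf x_0\in\mathcal B$. For every $\mathbf x\in\mathcal B$, (14) shows that the functional defined by $\mathbf x-\mathbf x_0$ has squared norm at most
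$$4+16(D+\ell+2)=O(\ell\sqrt{\log\ell}).$$
This functional determines $P_{\mathcal F}\mathbf x$. Since $\log m=O(\log\ell)$, (9) bounds the number of values of $P_{\mathcal F}\mathbf x$ on $\mathcal B$ by
$$\tfrac32\exp\!\left(O\!\left(\frac{(\log\ell)^2\,\ell\sqrt{\log\ell}}{(\log\ell)^4}\right)\right)\le2^{O(\ell/\log\ell)}.$$

Each value has probability at most $2^{-m}$ by Lemma 1(a). Thus $2^{-\ell-1}\le2^{-m+O(\ell/\log\ell)}$, which gives $m\le\ell+O(\ell/\log\ell)$. ∎

## C Proof of Theorem 2

**Part (a).** Take $\mathcal F$ from Theorem 1. Put
$$m=\dim\mathcal F,\qquad\Lambda=\mathcal F\cap\mathbb Z^n,\qquad\mathbf w^\perp=\mathbf w-P_{\mathcal F}\mathbf w,\qquad\mathcal F^+=\mathcal F+\mathbb R\mathbf w.$$
All norms and determinants in this appendix are the standard ones. Define
$$r=\sqrt{8\ell\log\ell},\qquad\mathcal G=\{\mathbf x:\|P_{\mathcal F^+}\mathbf x\|\le r\},\qquad M=1+r\|\mathbf w^\perp\|.$$
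For large $\ell$, Lemma 1(b) gives
$$\mathbb P\{\mathbf x\notin\mathcal G\}\le2^{(m+1)/2}e^{-2\ell\log\ell}\le\ell^{-2\ell}.$$
Since $\mathbf w^\perp\in\mathcal F^+$, every $\mathbf x\in\mathcal G$ satisfies $|\mathbf x^{\mathrm T}\mathbf w^\perp|\le M-1$.

Let $\sigma(\mathbf x)=\theta+\mathbf x^{\mathrm T}P_{\mathcal F}\mathbf w$. Consider the polyhedron of pairs $(\beta,\mathbf v)\in\mathbb R\times\mathcal F$ such that, for all $\mathbf x\in\mathcal G$,
$$\begin{aligned}
\beta+\mathbf v^{\mathrm T}\mathbf x&=\sigma(\mathbf x)&&\text{if }|\sigma(\mathbf x)|\le M,\\
\beta+\mathbf v^{\mathrm T}\mathbf x&\ge M&&\text{if }\sigma(\mathbf x)>M,\\
\beta+\mathbf v^{\mathrm T}\mathbf x&\le-M&&\text{if }\sigma(\mathbf x)<-M.
\end{aligned}\tag{15}$$
It contains $(\theta,P_{\mathcal F}\mathbf w)$. It contains no line, because the direction of a line would be a nonzero affine function vanishing on $\mathcal G$, and such a function vanishes on at most half of the cube. So the polyhedron has a vertex $(\beta,\mathbf v)$.

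Set $\boldsymbol\mu=(\beta,\mathbf v+\mathbf w^\perp)$, and let $\mathbf x\in\mathcal G$. In the first case of (15), $L_{\boldsymbol\mu}(\mathbf x)=S(\mathbf x)$. In the second, both values are at least 1. In the third, both are at most $-1$. Hence the clipped values agree on $\mathcal G$.

It remains to bound $\|\boldsymbol\mu\|$. Let the columns of $\mathbf O$ be an orthonormal basis of $\mathcal F$. At the vertex, $m+1$ linearly independent constraints are active, say those of $\mathbf x_0,\dots,\mathbf x_m$. Let $\mathbf Y$ be the nonsingular matrix with rows $(1,\mathbf x_j^{\mathrm T}\mathbf O)$. Then
$$\mathbf Y\begin{pmatrix}\beta\\\mathbf O^{\mathrm T}\mathbf v\end{pmatrix}\in[-M,M]^{m+1}.$$

Write a basis matrix of $\Lambda$ as $\mathbf O\mathbf C$, so that $|\det\mathbf C|=\det\Lambda$. The matrix $\mathbf Y\operatorname{diag}(1,\mathbf C)$ is nonsingular and has integer entries. Therefore $|\det\mathbf Y|\ge1/\det\Lambda$.

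The norm of the $j$-th column of $\mathbf Y^{-1}$ equals the volume spanned by the other $m$ rows of $\mathbf Y$, divided by $|\det\mathbf Y|$. Each row has norm at most $\sqrt{1+r^2}$. By Hadamard's inequality, each column of $\mathbf Y^{-1}$ has norm at most $(1+r^2)^{m/2}\det\Lambda$. Using $M\le\sqrt{1+r^2}\sqrt{1+\|\mathbf w^\perp\|^2}$, we obtain
$$\|\boldsymbol\mu\|\le(m+1)M(1+r^2)^{m/2}\det\Lambda+\|\mathbf w^\perp\|\le(m+2)(1+r^2)^{(m+1)/2}H_{\mathbf w}(\mathcal F).$$
The bounds in Theorem 1 now give
$$\log\|\boldsymbol\mu\|\le\tfrac12\ell\log\ell+O(\ell\log\log\ell)+O\!\left(\frac{\ell\log\ell}{\log\log\ell}\right).$$
This is at most $\log W(\ell)$ for a suitable $C_1$.

**Part (b).** Write $f=\operatorname{sign}S$ with $S$ affine. Increasing the constant term slightly, we may assume that $S$ never vanishes on the cube. Divide $S$ by the smallest $a>0$ such that $\mathbb P\{|S|\le a\}\ge2^{-\ell}$. After this rescaling,
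$$\mathbb P\{|S|<1\}\le2^{-\ell}\le\mathbb P\{|S|\le1\}.$$

Take $\boldsymbol\mu$ from part (a). Where the clipped values agree, $(1-fL_{\boldsymbol\mu})_+$ is zero if $|S|\ge1$ and is at most 1 otherwise. Where they disagree, it is at most $1+|L_{\boldsymbol\mu}|$. By the Cauchy–Schwarz inequality,
$$\mathbb E(1-fL_{\boldsymbol\mu})_+\le2^{-\ell}+\ell^{-2\ell}+W(\ell)\,\ell^{-\ell}.$$
For large $\ell$ we have $W(\ell)\le\ell^{2\ell/3}$, so the right side is at most $2^{1-\ell}$. ∎

## D Proof of Theorem 3

**Upper bound.** Inequality (4) follows from (2) and Theorem 2(b). For small $\delta$, let $\ell$ be the largest integer with $2^\ell W(\ell)\le1/\delta$. Then (4) gives $\omega(\delta)\le3\cdot2^{-\ell}$. This choice also gives $\log(1/\delta)=(\frac12+o(1))\ell\log\ell$, and hence
$$\ell=(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$
This proves the upper bound in (5).

**Lower bound.** Take $f=f_n$ from Lemma 5, with $n\ge2$. Let
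$$\mathbf z=\sum_{\mathbf x}p(\mathbf x)f(\mathbf x)\Phi(\mathbf x)$$
be the point of smallest norm in the convex hull of the vectors $f(\mathbf x)\Phi(\mathbf x)$, where $p$ is a probability vector. Since $f$ is a halfspace, $\mathbf z\ne\mathbf 0$. Minimality implies $f(\mathbf x)\mathbf z^{\mathrm T}\Phi(\mathbf x)\ge\|\mathbf z\|^2$ for all $\mathbf x$.

Round each component of $(n+1)\mathbf z/\|\mathbf z\|^2$ to the nearest integer, obtaining $\boldsymbol\nu$. Then $fL_{\boldsymbol\nu}\ge(n+1)/2>0$ everywhere. Rounding at most doubles each absolute value, so $\|\boldsymbol\nu\|\le2(n+1)/\|\mathbf z\|$. Lemma 5 yields
$$\|\mathbf z\|\le\delta_n:=2(n+1)2^{cn}n^{-n/2}.$$

Now regard $f$ as a halfspace in $(\mathbf x,\mathbf x')\in\{-1,1\}^{n+N}$ that ignores $\mathbf x'$. For each $\mathbf x$, choose a set $\mathcal Z_{\mathbf x}\subseteq\{-1,1\}^N$ that is closed under negation and has density $p'(\mathbf x)\in[p(\mathbf x),p(\mathbf x)+2^{1-N}]$. Let $g(\mathbf x,\mathbf x')$ equal $-f(\mathbf x)$ if $\mathbf x'\in\mathcal Z_{\mathbf x}$, and $f(\mathbf x)$ otherwise. Then $g$ is Boolean, and
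$$\operatorname{dist}(f,g)=2^{-n}\sum_{\mathbf x}p'(\mathbf x)\ge2^{-n}.$$

By symmetry, the Chow parameters of both functions vanish on the new coordinates. On the other coordinates they differ by $2^{1-n}\sum_{\mathbf x}p'(\mathbf x)f(\mathbf x)\Phi(\mathbf x)$. This vector tends to $2^{1-n}\mathbf z$ as $N\to\infty$, so its norm is at most $\delta_n$ for large $N$. Thus $\omega(\delta_n)\ge2^{-n}$.

Given a small $\delta$, take the smallest $n\ge2$ with $\delta_n\le\delta$. Then $n=(2+o(1))\log(1/\delta)/\log\log(1/\delta)$, and the monotonicity of $\omega$ gives the lower bound in (5). The last statement of the theorem follows by inverting (5). ∎

## E Proof of Theorem 4

**Upper bound.** Let $\ell=\lceil\log(1/\varepsilon)\rceil+3$, and take $\boldsymbol\mu$ from Theorem 2(b). Markov's inequality gives
$$\mathbb P\{fL_{\boldsymbol\mu}<1/2\}\le2^{2-\ell}\le\varepsilon/2.$$

Let $\lambda=\sqrt{2(n+1)/\varepsilon}$. Round each component of $\lambda\boldsymbol\mu$ to an adjacent integer, independently and without bias, and call the result $\boldsymbol\nu$. For each fixed $\mathbf x$, the difference $L_{\boldsymbol\nu}(\mathbf x)-\lambda L_{\boldsymbol\mu}(\mathbf x)$ has mean zero and variance at most $(n+1)/4$. By Chebyshev's inequality, its absolute value is at least $\lambda/2$ with probability at most $\varepsilon/2$.

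Hence some outcome of the rounding has $\mathbb P\{fL_{\boldsymbol\nu}\le0\}\le\varepsilon$. Every outcome satisfies
$$\|\boldsymbol\nu\|\le\lambda W(\ell)+\sqrt{n+1}\le\sqrt n\,(1/\varepsilon)^{(1/2+o(1))\log\log(1/\varepsilon)}.$$

**Lower bound.** Take $n=\lceil\log(1/\varepsilon)\rceil-1$ and $f_n$ from Lemma 5. Since $2^{-n}>\varepsilon$, any halfspace $\operatorname{sign}L_{\boldsymbol\nu}$ within distance $\varepsilon$ of $f_n$ equals $f_n$. If $\boldsymbol\nu$ is an integer vector, then $f_n\cdot(2L_{\boldsymbol\nu}+1)>0$ everywhere. Lemma 5 gives
$$2\|\boldsymbol\nu\|+1\ge n^{n/2}2^{-cn}=(1/\varepsilon)^{(1/2-o(1))\log\log(1/\varepsilon)}.$$
For this $n$, any fixed polynomial in $n$ is absorbed by the $o(1)$ term. ∎

## F Proof of Theorem 5

By Bessel's inequality, $\|\boldsymbol\chi(f)\|\le1$. So the projection in line 2 does not increase the estimation error. Let $\Delta=\|\widehat{\boldsymbol\chi}-\boldsymbol\chi(f)\|$ denote the error after that projection.

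For $y\in\{-1,1\}$ and real $z$,
$$\mathbb I\{\operatorname{sign}z\ne y\}\le\max\{1,|z|\}-yz\le2(1-yz)_+ .\tag{16}$$
This is checked separately in the cases $yz\ge1$, $|z|<1$, and $yz\le-1$.

The first inequality in (16) gives
$$\operatorname{dist}(f,h)\le\Psi(\bar{\boldsymbol\mu})+B\Delta.$$
For the vector $\boldsymbol\mu^*$ in Theorem 2(b), the second gives
$$\Psi(\boldsymbol\mu^*)\le2^{2-\ell}+B\Delta\le\varepsilon/4+B\Delta.$$

Condition on $\widehat{\boldsymbol\chi}$. Each $\mathbf g_j$ has norm at most $\Gamma$, and its expectation given $\boldsymbol\mu_j$ is a subgradient of $\Psi$ at $\boldsymbol\mu_j$. With step size $\alpha=B/(\Gamma\sqrt N)$,
$$\|\boldsymbol\mu_{j+1}-\boldsymbol\mu^*\|^2\le\|\boldsymbol\mu_j-\boldsymbol\mu^*\|^2-2\alpha\,\mathbf g_j^{\mathrm T}(\boldsymbol\mu_j-\boldsymbol\mu^*)+\alpha^2\Gamma^2.$$
Summing over $j$ and using convexity yields
$$\mathbb E\{\Psi(\bar{\boldsymbol\mu})\mid\widehat{\boldsymbol\chi}\}-\Psi(\boldsymbol\mu^*)\le\frac{B\Gamma}{\sqrt N}\le\frac\varepsilon4.$$
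Combining these bounds, $\mathbb E\operatorname{dist}(f,h)\le\varepsilon/2+2B\,\mathbb E\Delta\le\varepsilon$.

Each iteration uses $O(n)$ operations. The total is $O(n^2B^2/\varepsilon^2)$, which is bounded by (7).

Finally, estimate each of the $n+1$ components of $\boldsymbol\chi(f)$ by an empirical average over its own batch of $\lceil(n+1)(4B/\varepsilon)^2\rceil$ examples. Each average uses the label and at most one attribute, and each summand has variance at most 1. Hence $\mathbb E\|\widehat{\boldsymbol\chi}-\boldsymbol\chi(f)\|^2\le(\varepsilon/(4B))^2$, which implies the hypothesis of the theorem. The number of examples is again $O(n^2B^2/\varepsilon^2)$. ∎
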